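# MORE HIDDEN FACTORS THAN OBSERVATIONS: THE CONSISTENCY BOUNDARY FOR GAUSSIAN PRECISION MATRIX ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a $p\times p$ precision matrix, under the largest $l_2$ error over rows, from $n$ observations of a Gaussian model with $K$ hidden factors. The errors are independent, with unknown variances bounded above and below. Suppose that the loadings are bounded, the factors are pervasive, $p$ exceeds a large constant multiple of $K$, and $\log p\le n^{1/30}$. For $K\ge n$ we prove that the minimax rate is $\min\{1,(K-n+\sqrt n)^{3/2}\sqrt{\log p}/n\}$. Uniformly consistent estimation is therefore possible if and only if $K-n=o((n^2/\log p)^{1/3})$. The lower bound holds even if the factors are observed. Whenever the rate tends to zero, it is attained by a reweighted ridgeless estimator that does not use $K$. In this range, no member of the general linear class of Caner, Capponi, Stojnic and Dinh is uniformly consistent.

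KEYWORDS: Precision matrix, hidden factors, minimax lower bound, interpolation, ridgeless regression.

## 1. INTRODUCTION

In this paper, we ask how many hidden factors a system can have before its precision matrix ceases to be estimable. The question comes from Caner, Capponi, Stojnic and Dinh (n.d.), CCSD from now on. They estimate all rows of a dense precision matrix by regressing each outcome on the others, building on Bing et al. (2021), and they stress that the factors are never estimated. Their theory nevertheless requires $K=o(n^{1/3})$, as does its revision in Caner et al. (2026). If the factors need not be estimated, it is not clear that $K$ must even be smaller than $n$.

We find the boundary in the Gaussian model with independent errors whose variances are bounded above and below. Take bounded loadings, pervasive factors, $p$ at least a large multiple of $K$, and $\log p\le n^{1/30}$. For $K\ge n$, uniformly consistent estimation of all rows is possible exactly when

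$$K-n=o\big(n^{2/3}/(\log p)^{1/3}\big).$$

At $K=n$ the minimax rate is $n^{-1/4}\sqrt{\log p}$. Our bounds also match for $\max(n/2,n-\sqrt p)\le K<n$. They extend to weaker factors, with squared loadings of order $b$ and signal-to-noise ratio of order $bp\ge K$, provided that $n^{-\omega}\le b\le1$ for a fixed $\omega<1/2$.

There are three main differences from CCSD. First, we give a lower bound that applies to every estimator. Second, the signal-to-noise ratio need not dominate the number of factors; a constant multiple of $K$ is enough. Third, we show that the boundary cannot be reached within their linear class, which fails for every choice of projection once $K\ge n/2$. With pervasive factors and $K-n\gg\sqrt n$, so does every estimator whose residual variance is a nonnegative quadratic form in the response. Our results do not contain theirs, which allow sub-Gaussian data and concern small $K$.

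Our paper also differs from work based on principal components, such as Fan et al. (2013), Zhang et al. (2022) and Fan et al. (2024). Those methods estimate the $K$-dimensional loading space, while a sample with $K>n$ spans only $n$ directions.

The closest results concern the noise variance in dense regression with more regressors than observations; see Dicker (2014), Verzelen and Gassiat (2018) and, for unknown design covariance, Kong and Valiant (2018). Their error bounds are at best $n^{-1/2}$ times the variance of the response. With pervasive factors that variance is of order $K$, so at $K=n$ these bounds diverge like $\sqrt n$. We know of no earlier consistency result or sharp lower bound for our model with $K\ge n$.

Several ingredients are borrowed. Cancelling the signal by a signed combination of quadratic forms is the idea of Dicker (2014) and Kong and Valiant (2018). That sample ridge regression mimics population ridge regression at a larger penalty is well known; see Cheng and Montanari (2024) and Misiakiewicz and Saeed (2024). Jacot et al. (2020) estimate that penalty from the data. We prove the version we need directly. Recovering unequal variances from a linear system with squared projection weights goes back at least to Rao (1970).

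We now fix notation. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^q}=(E|X|^q)^{1/q}$. The $k$th largest eigenvalue of $M$ is $\lambda_k(M)$, the smallest is $Eigmin(M)$, and $M^+$ is the Moore–Penrose inverse. The $j$th coordinate vector is $e_j$. Positive constants $c,C$ may change from line to line. They, and the meaning of "large $n$", depend only on the constants $\Gamma$ and $\omega$ of Section 3.1.

## 2. THREE EXAMPLES

The first example has $K=n$ and $p$ a power of two, of the order of a large constant times $n$. Let the error variances equal one, and let the loading matrix $A$ be $\sqrt2$ times $K$ columns of a Hadamard matrix. The precision matrix is $I-AA'/(1+2p)$. The off-diagonal part of each row has squared norm $4K(p-K)/(1+2p)^2$, which does not vanish, so no diagonal estimator is consistent. The signal-to-noise ratio, $2(p-K)$, is only a constant multiple of $K$. Our estimator has error $O_p(n^{-1/4}\sqrt{\log n})$.

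The second example has pervasive factors and $p=n^2$. If $K-n$ is of order $n^{3/5}$, the minimax rate is $n^{-1/10}\sqrt{\log n}$. If $K-n$ is of order $n^{2/3}$, no estimator is uniformly consistent.

The third example keeps $p=n^2$ and shrinks the squared loadings to order $n^{-1/4}$. The boundary moves out to $K-n=o(n^{5/6}/(\log n)^{1/3})$. Thus, beyond $K=n$, weakening all loadings makes the problem easier, although it lowers the signal-to-noise ratio.

## 3. MODEL

The $n\times p$ matrix of outcomes is

$$Y=FA'+U. \tag{1}$$

Here $F:n\times K$ contains the hidden factors, $A:p\times K$ contains the loadings and has rows $a_j'$, and $U$ contains the errors. Let $y_j$ be column $j$ of $Y$, and let $Y_{-j}$ collect the other columns. Their values at time $t$ are $y_{jt}$ and $Y_{-jt}$. Let $D=\mathrm{diag}(\sigma_1^2,\dots,\sigma_p^2)$ be the error covariance, and set $\Sigma=AA'+D$ and $\Theta=\Sigma^{-1}$. The matrices $A_{-j},D_{-j},\Sigma_{-j}$ omit outcome $j$.

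The signal-to-noise ratio and the loss are those of CCSD:

$$\bar\xi:=\min_{j}\frac{\lambda_K(A_{-j}'A_{-j})}{\|D_{-j}\|_2},\qquad \ell(\hat\Theta,\Theta):=\max_j\|(\hat\Theta-\Theta)'e_j\|_2 .$$

### 3.1. *Assumptions*

Fix $\omega\in[0,1/2)$ and $\Gamma\ge\Gamma_0$, where $\Gamma_0\ge4$ is an absolute constant chosen in the proof of Theorem 2. The quantities $K,p,b$ may vary with $n$.

ASSUMPTION 1: *The rows of $F$ are iid $N(0,I_K)$, the rows of $U$ are iid $N(0,D)$, and $F$ and $U$ are independent.*

ASSUMPTION 2: *$(A,D)$ belongs to the class $\mathcal M$ defined by*

$$1\le\sigma_j^2\le\Gamma\ \text{ and }\ a_{jk}^2\le\Gamma b\ \text{ for all }j,k,\qquad \bar\xi\ge\xi:=bp .$$

The case $b=1$ is that of bounded loadings and pervasive factors. We impose no separate bound on the condition number of $A$.

ASSUMPTION 3: *$K\ge n/2$, $\ n^{-\omega}\le b\le1$, $\ \xi\ge K$, and $\ 4\Gamma K\le p\le\exp(n^{1/30})$.*

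Define

$$m_0:=\sqrt{n/b},\qquad m:=|K-n|+m_0,\qquad h:=\begin{cases}1,&K\le n,\\ (m/m_0)^2,&K>n,\end{cases}$$

and the rate

$$r_n:=h\sqrt{\frac{\log p}{m}}. \tag{2}$$

Informally, the bottom of the spectrum of $I_n+bFF'$ consists of about $m$ eigenvalues of order $h$. In these directions the errors are least obscured by the factors.

## 4. A REWEIGHTED RIDGELESS ESTIMATOR

We begin with population quantities. Let $\alpha_j^*$ and $\tau_j^2$ be the coefficient and the residual variance in the regression of $y_{jt}$ on $Y_{-jt}$. Then $\Theta_{jj}=1/\tau_j^2$ and $\Theta_{j,-j}=-\alpha_j^{*\prime}/\tau_j^2$. Define

$$\gamma_j:=A_{-j}(A_{-j}'A_{-j})^{-1}a_j,\qquad v_j:=\sigma_j^2+\sum_{i\ne j}\gamma_{ji}^2\sigma_i^2 . \tag{3}$$

The combination $y_{jt}-\gamma_j'Y_{-jt}$ has no factor exposure, and $v_j$ is its variance. For $\kappa>0$ let

$$\phi_j(\kappa):=\min_\alpha\ \{E(y_{jt}-\alpha'Y_{-jt})^2+\kappa\|\alpha\|_2^2\},$$

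and let $\psi_j(\kappa)$ be the first term in braces at the minimizer.

LEMMA 1: *Under Assumptions 1–3, for large $n$ and each $j$:*

*(i). $\|\gamma_j\|_2^2\le\Gamma K/p\le1/4$, $\ \|\alpha_j^*\|_2^2\le1/4$, and $\ \sigma_j^2\le\tau_j^2\le\sigma_j^2+1/4$.*

*(ii). There are numbers $\lambda_{jk}\ge\xi$ and $\beta_{jk}$, with $\sum_{k\le K}\beta_{jk}^2\le\Gamma bK$, such that for all $\kappa>0$*

$$\Big|\phi_j(\kappa)-v_j-\sum_{k=1}^K\beta_{jk}^2\frac{\kappa}{\lambda_{jk}+\kappa}\Big|\le\frac C\xi+\frac C\kappa,\qquad \psi_j(\kappa)\le C+\Gamma bK\frac{\kappa^2}{\xi^2}.$$

*(iii). Any two members of $\mathcal M$ satisfy $\|D-\tilde D\|_2\le C\ell(\Theta,\tilde\Theta)+C/\xi$.*

Part (ii) suggests estimating $\phi_j$ at several penalties with $1\ll\kappa\ll\xi$ and extrapolating to zero. Put $G:=YY'$ and, for $z>0$,

$$\nu(z):=\big\lceil z\,tr(G+zI)^{-1}\big\rceil,\qquad \kappa(z):=\frac z{\nu(z)},\qquad \hat\phi_j(z):=\kappa(z)\,y_j'(Y_{-j}Y_{-j}'+zI)^{-1}y_j .$$

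Let $L:=\lceil3(1-\omega)/(1-2\omega)\rceil$, so that $L=3$ when $\omega=0$. Let $z_1$ be the largest integer power of two not exceeding $Eigmin(G)$. For $l<L$, let $z_{l+1}$ be the smallest power of two above $z_l$ with $\kappa(z_{l+1})\ge2\kappa(z_l)$. It exists because $\nu(z)\le n$. With $\kappa_l:=\kappa(z_l)$, the Lagrange extrapolation to zero is

$$\hat v_j:=\sum_{l=1}^Lw_l\,\hat\phi_j(z_l),\qquad w_l:=\prod_{k\ne l}\frac{\kappa_k}{\kappa_k-\kappa_l}. \tag{4}$$

Next, take the ridgeless coefficients $\hat\alpha_j:=Y_{-j}^+y_j$ used by CCSD, and solve the sample version of (3):

$$\hat\sigma_j^2+\sum_{i\ne j}\hat\alpha_{ji}^2\hat\sigma_i^2=\hat v_j,\qquad j=1,\dots,p. \tag{5}$$

With $\hat D:=\mathrm{diag}(\hat\sigma_1^2,\dots,\hat\sigma_p^2)$, the estimator is

$$\hat\Theta:=\hat D^{-1}-\hat D^{-1}Y'(Y\hat D^{-1}Y')^{-1}Y\hat D^{-1}. \tag{6}$$

If (5) is singular or its solution is not positive, set $\hat\Theta=0$. The only input besides the data is $L$.

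## 5. UPPER AND LOWER BOUNDS ON $l_2$ NORM ERROR

THEOREM 1: *Let Assumptions 1–3 hold, with $K\ge n-\sqrt p$. There is a constant $c_0>0$ such that, for large $n$ and $r_n\le c_0$, the estimator (6) satisfies*

$$\sup_{\mathcal M}P\big(\ell(\hat\Theta,\Theta)>Cr_n\big)\le1/p .$$

Remarks. 1. The estimator is symmetric and positive semidefinite. It interpolates, in the sense that $Y\hat\Theta=0$.

2. The proof uses the bound on the loadings only through $\|a_j\|_2^2\le\Gamma bK$. A factor covariance with bounded largest eigenvalue can therefore be absorbed into $A$, after enlarging $\Gamma$.

THEOREM 2: *Under Assumptions 1–3, for large $n$,*

$$\inf_{\check\Theta}\ \sup_{\mathcal M}P\big(\ell(\check\Theta,\Theta)\ge c\min(1,r_n)\big)\ge1/2,$$

*where the infimum is over all measurable functions of $(Y,F)$.*

Remarks. 1. Since $\Sigma\succeq I$, the zero matrix has loss at most one, which covers the case $r_n>c_0$. The minimax rate is therefore $\min(1,r_n)$ whenever $K\ge n-\sqrt p$. Observing the factors does not improve it.

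2. For $b=1$ the rate has three regimes:

$$r_n^2\asymp\begin{cases}\log p/(n-K),&K\le n-\sqrt n,\\ \log p/\sqrt n,&|K-n|\le\sqrt n,\\ (K-n)^3\log p/n^2,&K\ge n+\sqrt n.\end{cases}$$

3. The lower bound also holds over any sub-Gaussian model that contains ours.

## 6. UNIFORM CONSISTENCY

Call an estimator $\check\Theta$ uniformly consistent if $\sup_{\mathcal M}P(\ell(\check\Theta,\Theta)>\eta)\to0$ for every $\eta>0$. For $K\ge n$,

$$r_n^2\asymp\frac{b^2(K-n)^3\log p}{n^2}+\frac{\log p}{m_0},$$

and the last term vanishes by Assumption 3. Theorems 1 and 2 give the following.

COROLLARY 1: *Under Assumptions 1–3, with $K\ge n$, a uniformly consistent estimator exists if and only if*

$$K-n=o\Big(\big(n^2/(b^2\log p)\big)^{1/3}\Big).$$

*When this holds, (6) is uniformly consistent.*

### 6.1. *The General Linear Class*

For a matrix $\hat B$ that may depend on $Y_{-j}$, CCSD set $\tilde\alpha_j=\hat B(Y_{-j}\hat B)^+y_j$ and estimate $1/\Theta_{jj}$ by $y_j'(y_j-Y_{-j}\tilde\alpha_j)/n$. In the interpolating case they use $y_j'y_j/n$. Both have the form $y_j'My_j$, where $nM$ is an orthogonal projection.

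THEOREM 3: *Let Assumptions 1–3 hold. Suppose that $\check\Theta_{11}=1/(y_1'My_1)$, where $M$ is a positive semidefinite function of $Y_{-1}$. Then $\check\Theta$ is not uniformly consistent in either of the following cases.*

*(i). $nM$ is an orthogonal projection.*

*(ii). $(K-n)/m_0\to\infty$.*

Remarks. 1. By (i), no choice of $\hat B$ makes the linear class uniformly consistent when $K\ge n/2$.

2. Part (ii) covers degrees-of-freedom corrections and the leave-one-out variance estimator of Shen et al. (2023). For $b=1$ and $\sqrt n\ll K-n\ll(n^2/\log p)^{1/3}$, these fail while (6) succeeds. The weights in (4) have both signs, and this is how it avoids the obstruction.

## APPENDIX A: PROOFS

Lemma 1 is proved in Appendix B. We use four known inequalities and one elementary fact.

**(F1)** (Laurent and Massart, 2000, Lemma 1.) If $g\sim N(0,I)$ and $0\preceq N\preceq I$ is fixed, then $|g'Ng-trN|\le2\sqrt{x\,trN}+2x$ with probability at least $1-2e^{-x}$.

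**(F2)** (Rudelson and Vershynin, 2009, Theorem 1.1.) Let $Z:d_1\times d_2$, with $d_1>d_2$, have iid centered, nondegenerate sub-Gaussian entries. Then $Eigmin(Z'Z)\ge c(d_1-d_2)^2/d_1$ with probability at least $1-2e^{-c(d_1-d_2)}$, where $c$ depends only on the law of the entries.

**(F3)** (Pinelis, 1994, Theorem 3.5.) For fixed vectors $x_i$ and independent random signs $\epsilon_i$,
$$P\Big(\big\|\textstyle\sum_i\epsilon_ix_i\big\|_2^2>2x\sum_i\|x_i\|_2^2\Big)\le2e^{-x}.$$

**(F4)** (Götze et al., 2021; for the moment form see Sambale, 2020, Section 2, with $\alpha=1/4$.) Let $X$ have independent centered coordinates with $\|X_i\|_{L^q}\le Cq^4$ for all $q\ge1$. For symmetric $J$ and $q\ge2$,
$$\|X'JX-EX'JX\|_{L^q}\le C(\sqrt q\,\|J\|_F+q^8\|J\|_2).$$

**(F5)** If $G_1,G_2\succeq0$ differ by a matrix of rank $k$, the traces of $z(G_1+zI)^{-1}$ and $z(G_2+zI)^{-1}$ differ by at most $k$. Indeed, the difference of these two matrices has rank at most $k$ and norm at most one.

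We also record some consequences of the definitions. We always have $\sqrt n\le m_0\le n^{(1+\omega)/2}$ and $hm_0^2\le m^2$. If $r_n\le1$ and $K>n$, then $m^3\le m_0^4$, so

$$m\le n^{2(1+\omega)/3}=o(n). \tag{A.1}$$

Hence, if $r_n\le1$ and $n$ is large,

$$K\le2n,\qquad m\le n,\qquad hm_0^2/2\le Kh/b\le2m^2. \tag{A.2}$$

Finally, $\xi\ge K\ge n/2$ gives $m_0^2\le2p$. For $K>n$ we have $m/h\le m_0$, and for $n-\sqrt p\le K\le n$ we have $m/h\le\sqrt p+m_0$. So $K\ge n-\sqrt p$ implies $m/h\le3\sqrt p$, that is,

$$\sqrt{m/p}\le3h/\sqrt m. \tag{A.3}$$

LEMMA A.1: *Let Assumption 1 hold. Fix $j$, $z>0$, $x\ge1$ and $\nu\ge C_1x$, where $C_1$ is a large absolute constant. Put $X=Y_{-j}$ and $\kappa=z/\nu$. With probability at least $1-4e^{-x}$, the inequality $|z\,tr(XX'+zI)^{-1}-\nu|\le2$ implies*

$$\big|\kappa\,y_j'(XX'+zI)^{-1}y_j-\phi_j(\kappa)\big|\le C\psi_j(\kappa)\sqrt{x/\nu}.$$

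**Proof of Lemma A.1.** Let $\alpha$ attain $\phi=\phi_j(\kappa)$, and write $\psi=\psi_j(\kappa)$. Then $\nu\phi=\nu\psi+z\|\alpha\|_2^2$. The residual $e:=y_j-X\alpha$ equals $\sqrt\psi\,g$ with $g\sim N(0,I_n)$. The first order condition says that the covariance of $Y_{-jt}$ with the residual is $\kappa\alpha$. Hence

$$X_0:=X-(\kappa/\psi)\,e\alpha'$$

is independent of $g$. The quantity $R:=z\,y_j'(XX'+zI)^{-1}y_j$ has the two representations

$$R=\min_a\{\|y_j-Xa\|_2^2+z\|a\|_2^2\}=\max_u\{2u'y_j-\|u\|_2^2-\|X'u\|_2^2/z\}.$$

*Step 1.* Let $\Pi$ project onto the orthogonal complement of $\alpha$, so that $X\Pi=X_0\Pi$. Restricting the minimum to $a=\alpha+\Pi d$ gives

$$R\le z\|\alpha\|_2^2+\psi\,g'N_1g,\qquad N_1:=z(X_0\Pi X_0'+zI)^{-1}.$$

*Step 2.* Restrict the maximum to $u$ with $u'e=\nu\psi$. For such $u$ we have $X'u=X_0'u+z\alpha$, and the objective equals

$$2\nu\psi+z\|\alpha\|_2^2-u'N_2^{-1}u,\qquad N_2:=z(X_0X_0'+zI)^{-1}.$$

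The constrained minimum of $u'N_2^{-1}u$ is $\nu^2\psi/(g'N_2g)$. Together with Step 1, this gives

$$1-\frac{\nu}{g'N_2g}\ \le\ \frac{R/\nu-\phi}{\psi}\ \le\ \frac{g'N_1g}{\nu}-1. \tag{A.4}$$

*Step 3.* Both $N_i$ are independent of $g$, so (F1) applies to them. Both $X_0\Pi X_0'$ and $X_0X_0'$ differ from $XX'$ by a matrix of rank at most two. By (F5), the hypothesis gives $|trN_i-\nu|\le4$. On the events of (F1) it follows that $|g'N_ig-\nu|\le C\sqrt{x\nu}\le\nu/2$. Substitute this in (A.4). **Q.E.D.**

For the next two lemmas write $\Sigma=V\Lambda V'$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. By Weyl's inequality and Assumption 2,

$$\lambda_K\ge\xi,\qquad 1\le\lambda_i\le\Gamma\ \ (i>K),\qquad \frac1K\sum_{i\le K}\lambda_i\le\Gamma+\frac{\|A\|_F^2}K\le2\Gamma\xi. \tag{A.5}$$

We have $YV=Z\Lambda^{1/2}$, where the columns $g_i$ of $Z$ are iid $N(0,I_n)$. Thus $G=\sum_i\lambda_ig_ig_i'$. Define

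$$z_0:=ph,\qquad s:=z_0\,tr(G+z_0I)^{-1},\qquad s_i:=z_0\,g_i'(G-\lambda_ig_ig_i'+z_0I)^{-1}g_i .$$

LEMMA A.2: *Let Assumptions 1–3 hold, with $r_n\le1$ and $n$ large. With probability at least $1-p^{-2}$:*

*(i). $Eigmin(G)\ge cz_0$.*

*(ii). The numbers $s$, $s_1,\dots,s_p$ and $z_0\,trG^{-1}$ all lie in $[cm,Cm]$.*

**Proof of Lemma A.2.** (i). If $K-n<m_0$, then $h\le4$, and (F2) gives $G\succeq ZZ'\succeq cpI$. If $K-n\ge m_0$, apply (F2) to the transpose of the first $K$ columns of $Z$. This gives

$$Eigmin(G)\ge c\xi(K-n)^2/K\ge c\xi m^2/n=cz_0 .$$

In both cases the failure probability is at most $2e^{-c\sqrt n}\le p^{-3}$.

(ii). *Step 1.* By (F1) with $x=4\log p$ and (F5), with probability at least $1-2p^{-3}$,

$$|s_i-s|\le s/2+C\log p\quad\text{for all }i. \tag{A.6}$$

The Sherman–Morrison formula gives

$$\lambda_ig_i'(G+z_0I)^{-1}g_i=\frac{\lambda_is_i}{z_0+\lambda_is_i}. \tag{A.7}$$

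The left sides sum to $n-s$. Rearranging,

$$\sum_{i\le K}\frac{z_0}{z_0+\lambda_is_i}=K-n+s+\sum_{i>K}\frac{\lambda_is_i}{z_0+\lambda_is_i}. \tag{A.8}$$

*Step 2.* Let $\bar s:=\max(s,s_1,\dots,s_p)$. The last sum in (A.8) is at most $\Gamma\bar s$, because $z_0\ge p$. By convexity and (A.5), the left side is at least $Kz_0/(z_0+2\Gamma\xi\bar s)$. Since $Kz_0/\xi=Kh/b$, (A.2) yields

$$\min\Big(\frac n4,\ \frac{hm_0^2}{8\Gamma\bar s}\Big)\le K-n+2\Gamma\bar s .$$

Suppose that $K>n$, so that $hm_0^2=m^2$. If $\bar s\le m$, the right side is at most $3\Gamma m$, which is below $n/4$ by (A.1). Then $\bar s\ge m/(24\Gamma^2)$.

Suppose that $K\le n$. Then $2\Gamma\bar s\ge n-K$, and also $\bar s\ge\min\{n/(8\Gamma),m_0/(4\Gamma)\}$.

In all cases $\bar s\ge cm$. As $m\ge\sqrt n$ and $\log p\le n^{1/30}$, (A.6) gives $s\ge cm$ and $s/4\le s_i\le2s$.

*Step 3.* Now (A.8) and (A.2) give

$$s\le n-K+\frac{4Kz_0}{\xi s}\le m+\frac{8m^2}s,$$

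so $s\le4m$. Finally, part (i) implies

$$(G+z_0I)^{-1}\preceq G^{-1}\preceq C(G+z_0I)^{-1}, \tag{A.9}$$

and therefore $s\le z_0\,trG^{-1}\le Cs$. **Q.E.D.**

LEMMA A.3: *Let $\hat Q$ and $Q$ be the orthogonal projections onto the null spaces of $Y$ and $A'$. Under the conditions of Lemma A.2, with probability at least $1-2p^{-2}$,*

$$\max_j\|(\hat Q-Q)e_j\|_2\le C\sqrt{m\log p/p}.$$

**Proof of Lemma A.3.** Let $Q^*$ project onto the last $p-K$ eigenvectors of $\Sigma$. By (B.1) in Appendix B, $\|Q-Q^*\|_2\le2\Gamma/\xi$. Since $b\xi\ge b^2n\ge1$, we have $1/\xi\le p^{-1/2}$. So it suffices to bound $\hat Q-Q^*$. Put $T:=V'(\hat Q-Q^*)V$, and note that

$$V'\hat QV=I-\Lambda^{1/2}Z'G^{-1}Z\Lambda^{1/2}$$

is a projection. On the event of Lemma A.2, (A.7) and (A.9) give

$$\|Te_i\|_2^2=1-\lambda_ig_i'G^{-1}g_i\le\frac{z_0}{\xi s_i}\le\frac{Ch}{bm}\qquad(i\le K),$$

$$\|Te_i\|_2^2=\lambda_ig_i'G^{-1}g_i\le\frac{Cs_i}{z_0}\le\frac{Cm}p\qquad(i>K).$$

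The shortest vector in the null space of $A'$ whose $j$th entry is one is $Qe_j/Q_{jj}$. Its other entries form $-\gamma_j$. Thus

$$\gamma_{ji}=-Q_{ij}/Q_{jj},\qquad 1/Q_{jj}=1+\|\gamma_j\|_2^2. \tag{A.10}$$

Let $x:=V'e_j$. By (A.10), Lemma 1(i) and $bK\ge1$,

$$\sum_{i\le K}x_i^2=1-Q^*_{jj}\le\frac{\Gamma K}p+\frac{2\Gamma}\xi\le\frac{CK}p .$$

With (A.2), it follows that $\sum_ix_i^2\|Te_i\|_2^2\le Cm/p$.

Now multiply the columns $g_i$ by independent random signs $\epsilon_i$. This preserves the law of $Z$, and leaves $G$, the $s_i$ and the event of Lemma A.2 unchanged. It turns $\|Tx\|_2$ into $\|\sum_i\epsilon_ix_iTe_i\|_2$. Apply (F3) conditionally on $Z$, with tail parameter $4\log p$, and take a union bound over $j$. **Q.E.D.**

**Proof of Theorem 1.** Take $c_0\le1$, and work on the events of Lemmas A.2 and A.3.

*Step 1.* We locate the penalties. Since $Eigmin(G)/2<z_1\le Eigmin(G)$, we have $z_1\ge cz_0$ and

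$$cm\le\tfrac12z_1\,trG^{-1}\le z_1\,tr(G+z_1I)^{-1}\le z_1\,trG^{-1}.$$

Hence $\nu(z_1)\ge cm$, and $\kappa_1$ is within a factor two of $1/trG^{-1}$.

The function $\nu$ is nondecreasing, so $\kappa(2z)\le2\kappa(z)$. By the minimality of $z_{l+1}$, we get $2\kappa_l\le\kappa_{l+1}\le4\kappa_l$. Therefore, for all $l\le L$,

$$\nu(z_l)\ge cm,\qquad cph/m\le\kappa_l\le Cph/m,\qquad |w_l|\le2^{L-1}. \tag{A.11}$$

Also $1\le z_l\le n\kappa_l\le p^3$, because $h\le m$ by (A.2).

Put $\rho:=h/(bm)$, so that $\kappa_l/\xi\le C\rho$. We claim that

$$bK\rho^2\le2h,\qquad \sqrt m\,\rho^{L-2}\le1. \tag{A.12}$$

The first inequality follows from (A.2). For the second, let $K>n$. Then $\rho=m/n$, and (A.1) bounds $\sqrt m\,\rho^{L-2}$ by $n^{[1+\omega-(L-2)(1-2\omega)]/3}$. This is at most one by the choice of $L$.

If $K\le n$, then $\sqrt m\,\rho^{L-2}=\sqrt m\,(bm)^{2-L}$ decreases in $m$. Its value at $m=m_0$ is $\sqrt{m_0}\,(m_0/n)^{L-2}$. The same bound applies, since $m_0\le n^{2(1+\omega)/3}$.

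*Step 2.* We bound the stochastic error. Apply Lemma A.1 with $x=6\log p$ to every $j$, every integer $\nu\in[C_1x,n]$ and every power of two $z\in[1,p^3]$. There are at most $p^3$ such triples, so all the conclusions hold with probability at least $1-4p^{-3}$.

By Step 1, the triples $(j,\nu(z_l),z_l)$ are among them. They satisfy the hypothesis of the lemma by (F5), because $G-Y_{-j}Y_{-j}'$ has rank one. Lemma 1(ii) and (A.12) give $\psi_j(\kappa_l)\le Ch$. Thus

$$\max_{j,l}|\hat\phi_j(z_l)-\phi_j(\kappa_l)|\le Cr_n. \tag{A.13}$$

*Step 3.* We bound the extrapolation error. We have $\sum_lw_l=1$ and, for $\lambda>0$,

$$\sum_lw_l\frac{\kappa_l}{\lambda+\kappa_l}=\prod_l\frac{\kappa_l}{\lambda+\kappa_l}. \tag{A.14}$$

To see this, let $P$ be the polynomial of degree below $L$ that agrees with $\kappa/(\lambda+\kappa)$ at the $\kappa_l$. The polynomial $(\lambda+\kappa)P(\kappa)-\kappa$ vanishes at each $\kappa_l$ and equals $\lambda$ at $\kappa=-\lambda$. So it is $\lambda\prod_l(\kappa_l-\kappa)/(\kappa_l+\lambda)$, and setting $\kappa=0$ gives (A.14).

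By Lemma 1(ii), (A.11) and (A.14),

$$\Big|\sum_lw_l\phi_j(\kappa_l)-v_j\Big|\le C\Big(bK\rho^L+\frac1\xi+\frac mp\Big)\le\frac{Ch}{\sqrt m}.$$

The last inequality uses (A.12), $\xi\ge n/2\ge m/2$, and (A.3). With (A.13), we obtain $\max_j|\hat v_j-v_j|\le Cr_n$.

*Step 4.* We recover the variances. The argument for (A.10) also gives $\hat\alpha_{ji}=-\hat Q_{ij}/\hat Q_{jj}$. We have $Q_{jj}\ge4/5$. For small $c_0$, Lemma A.3 and (A.3) therefore give

$$\max_j\|\hat\alpha_j-\gamma_j\|_2\le Cr_n,\qquad \max_j\|\hat\alpha_j\|_2^2\le1/2 .$$

The matrix of system (5) is thus the identity plus a matrix whose absolute row sums are at most $1/2$, and it is invertible. Subtracting (3) from (5),

$$\|\hat D-D\|_2\le2\max_j\Big(|\hat v_j-v_j|+\Gamma\sum_{i\ne j}|\hat\alpha_{ji}^2-\gamma_{ji}^2|\Big)\le Cr_n .$$

In particular, $\hat D\succeq I/2$ for small $c_0$.

*Step 5.* Let the columns of $W$ be an orthonormal basis of the null space of $Y$. For a positive diagonal matrix $\Delta$, put $\Psi(\Delta):=W(W'\Delta W)^{-1}W'$. Then $\Delta^{1/2}\Psi(\Delta)\Delta^{1/2}$ is the projection onto the null space of $Y\Delta^{-1/2}$. This shows that $\hat\Theta=\Psi(\hat D)$. Moreover,

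$$\|\Psi(\hat D)-\Psi(D)\|_2\le2\|\hat D-D\|_2\le Cr_n .$$

The data $YD^{-1/2}$ follow model (1) with parameters $(\bar A,I)$, where $\bar A:=D^{-1/2}A$. This pair belongs to $\mathcal M$, since $\bar A_{-j}'\bar A_{-j}\succeq A_{-j}'A_{-j}/\|D_{-j}\|_2$. The matrix $D^{1/2}\Theta D^{1/2}=(I+\bar A\bar A')^{-1}$ is within $1/\xi$, in spectral norm, of the projection onto the null space of $\bar A'$.

Apply Lemma A.3 to $YD^{-1/2}$. As $D\succeq I$ is diagonal, we get $\ell(\Psi(D),\Theta)\le Cr_n$. The triangle inequality completes the bound, and the total failure probability is at most $Cp^{-2}\le1/p$. **Q.E.D.**

**Proof of Theorem 2.**

*Step 1.* We construct a prior. A Gaussian prior would violate the bound on the loadings, so we use the smooth density $\pi(x)\propto\exp\{-1/(1-x^2)\}$ on $(-1,1)$. Let $A=\sqrt{\Gamma b}\,A^0$, where $A^0$ has iid entries with density $\pi$. Independently, let the $\sigma_j^2$ be iid uniform on $\{1,1+\delta\}$, with $\delta\le1$ chosen below.

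Since $p\ge16K$, (F2) and a union bound give an absolute constant $c_\pi>0$ with the following property. With probability tending to one, every matrix $A^1$ obtained by deleting two rows of $A^0$ has $Eigmin(A^{1\prime}A^1)\ge c_\pi p$.

Set $\Gamma_0:=\max(4,2/c_\pi)$. On this event $\bar\xi\ge\Gamma bc_\pi p/2\ge\xi$, so $(A,D)\in\mathcal M$. This remains true if $a_1$ is replaced by any vector with $a_{1k}^2\le\Gamma b$.

*Step 2.* Let $H:=I_n+bFF'$. We show that, for $K\le2n$, with probability at least $3/4$,

$$\|H^{-1}\|_2\le C/h,\qquad trH^{-1}\le Cm/h. \tag{A.15}$$

If $K-n\ge m_0$, (F2) gives the first bound with probability tending to one. The mean of an inverse Wishart matrix gives

$$E\,trH^{-1}\le\frac{n}{b(K-n-1)}\le\frac{Cm}h .$$

If $K-n<m_0$, then $h\le4$ and the first bound is trivial. Keep the first $n':=K-\lceil m_0\rceil-1$ rows of $F$. Cauchy interlacing and the inverse Wishart mean give

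$$E\,trH^{-1}\le n-n'+\frac{n}{bm_0}\le3m .$$

Markov's inequality now proves (A.15).

If $K>2n$, discarding all but $2n$ columns of $F$ only decreases $H$. So (A.15) holds with $m$ and $h$ evaluated at $K=2n$. In that case we use those values of $m$, $h$ and $r_n$ in the rest of the proof. This does not change $\min(1,r_n)$, because $r_n^2\ge nb^2\ge1$ for all $K\ge2n$.

*Step 3.* Fix $F$ satisfying (A.15). Given $\sigma_j^2=\theta\in[1,2]$, the column $y_j$ has the law $P_\theta$ of $Bx$, where

$$B:=\big[\sqrt{\Gamma b}\,F,\ \sqrt\theta\,I_n\big].$$

The vector $x$ has independent coordinates. Their densities $\pi_k$ equal $\pi$ for $k\le K$ and are standard normal otherwise.

Put $J:=B'(BB')^{-2}B$. Then $BJB'=I_n$, and the nonzero eigenvalues of $J$ are those of $(BB')^{-1}\preceq H^{-1}$. Hence

$$\|J\|_2\le C/h,\qquad \|J\|_F^2\le\|J\|_2\,trJ\le Cm/h^2 .$$

Let $f:\mathbb R^n\to[0,1]$ be smooth, compactly supported and not identically zero. Because $BJB'=I_n$, the Laplacian of $f$ at $Bx$ equals $\sum_{k,l}J_{kl}\partial_{x_k}\partial_{x_l}[f(Bx)]$. The heat equation and two integrations by parts give

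$$\frac{d}{d\theta}E_\theta f=\frac12E[f(Bx)S],\qquad S:=\sum_{k\ne l}J_{kl}\zeta_k\zeta_l+\sum_kJ_{kk}\chi_k, \tag{A.16}$$

where $\zeta_k:=(\pi_k'/\pi_k)(x_k)$ and $\chi_k:=(\pi_k''/\pi_k)(x_k)$, with primes denoting derivatives. There are no boundary terms, since $\pi$ and all its derivatives vanish at $\pm1$.

The variables $\zeta_k$ and $\chi_k$ are centered. For $k\le K$ they are bounded by a constant times $(1-x_k^2)^{-4}$, and $E\exp\{1/(1-x_k^2)\}<\infty$. For $k>K$ they equal $-x_k$ and $x_k^2-1$. So their $L^q$ norms are at most $Cq^4$.

Apply (F4) to the first sum in $S$. By symmetrization, the $L^q$ norm of the second sum is at most twice that of $\sum_kJ_{kk}\epsilon_k\chi_k$. This is a quadratic form in the independent variables $(\epsilon,\chi)$, so (F4) applies again. Take $q:=(\log p)/4$. Then $q^{15}\le\sqrt n\le m$, and

$$\|S\|_{L^q}\le C(\sqrt{qm}+q^8)/h\le C\sqrt{qm}/h .$$

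By Hölder's inequality in (A.16),

$$\Big|\frac d{d\theta}(E_\theta f)^{1/q}\Big|\le\frac{\|S\|_{L^q}}{2q}\le\frac C{r_n}.$$

Choose $\delta:=c_1\min(1,r_n)$ with $c_1$ small. Integrate over $\theta$, and approximate indicators by such functions $f$ in $L^1(P_1+P_{1+\delta})$. For every Borel set $\mathcal E$ we obtain

$$\big|P_1(\mathcal E)^{1/q}-P_{1+\delta}(\mathcal E)^{1/q}\big|\le1/4 .$$

Thus $P_1(\mathcal E)\ge1/2$ implies $P_{1+\delta}(\mathcal E)\ge4^{-q}\ge p^{-1/2}$. Every test between $P_1$ and $P_{1+\delta}$ therefore has average error at least $p^{-1/2}/2$.

*Step 4.* Given $F$, the pairs $(\sigma_j^2,y_j)$ are independent under the prior, so the posterior of $D$ is a product. When (A.15) holds, any rule recovers all of $D$ with probability at most $(1-p^{-1/2}/2)^p\le e^{-\sqrt p/2}$. Unconditionally, it succeeds with probability at most $1/4+o(1)$.

We have $\delta\ge c_1n^{-1/2}$ and $1/\xi\le2/n$. By Lemma 1(iii), two members of $\mathcal M$ with different variance vectors in $\{1,1+\delta\}^p$ have precision matrices at $\ell$-distance at least $2c_2\delta$, for a constant $c_2>0$.

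Hence $\check\Theta$ determines $D$ whenever $(A,D)\in\mathcal M$ and $\ell(\check\Theta,\Theta)<c_2\delta$. That event has probability at most $1/4+o(1)$. By Step 1,

$$P\big((A,D)\in\mathcal M,\ \ell(\check\Theta,\Theta)\ge c_2\delta\big)\ge3/4-o(1).$$

The supremum over $\mathcal M$ is at least this average. **Q.E.D.**

**Proof of Theorem 3.** Take $D=I$, and fix $A_{-1}$ from the event in Step 1 of the preceding proof. The joint law of $(F,M)$ does not depend on $a_1$. Suppose that $\check\Theta$ is uniformly consistent.

*Step 1.* Take $a_1=0$. Then $\Theta_{11}=1$, and $y_1\sim N(0,I_n)$ is independent of $M$. Consistency gives $y_1'My_1\to1$ in probability. By Markov's inequality, $P(y_1'My_1\ge1/2\mid M)\le2\,trM$. Therefore $P(trM\ge1/4)\to1$.

In case (ii), (F2) gives $Eigmin(H)\to\infty$ in probability. Hence $tr(MH)\to\infty$ in probability.

In case (i), the conditional variance of $y_1'My_1$ is at most $2/n$. So $trM\to1$ in probability, that is, $n-\mathrm{rank}(M)=o_p(n)$. Let $\Pi$ project onto the span of the first $\lfloor n/4\rfloor$ columns of $F$. By (F2), $H\succeq cbn\Pi$ with probability tending to one. Then

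$$tr(MH)\ge cb\,\big(\lfloor n/4\rfloor-n+\mathrm{rank}(M)\big),$$

which again diverges in probability.

*Step 2.* Let $a_1$ be $\sqrt b$ times a vector of independent random signs. Given $(F,M)$, the variable $y_1'My_1$ is a nonnegative quadratic form in independent symmetric variables with variance one and fourth moment at most three. Its mean is $tr(MH)$, and its second moment is at most $3\,tr(MH)^2$.

By the Paley–Zygmund inequality, it is at least $tr(MH)/2$ with probability at least $1/12$. So, for some choice of signs, $P(\check\Theta_{11}\le1/2)\ge1/12-o(1)$. But $\Theta_{11}\ge4/5$ by Lemma 1(i), a contradiction. **Q.E.D.**

## APPENDIX B

This part contains the population algebra. Let $\Omega=BB'+\Delta$, where $B$ has $K$ columns, $\lambda_K(B'B)\ge\xi>\Gamma$ and $I\preceq\Delta\preceq\Gamma I$. The $K$ largest eigenvalues of $\Omega$ exceed $\xi$, and the rest lie in $[1,\Gamma]$. Let $Q^*$ project onto the eigenvectors of the latter, and let $Q$ project onto the null space of $B'$.

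We have $\|BB'Q^*\|_2=\|(\Omega-\Delta)Q^*\|_2\le2\Gamma$. Since $Q$ and $Q^*$ have equal rank,

$$\|B'Q^*\|_2\le\frac{2\Gamma}{\sqrt\xi},\qquad \|Q-Q^*\|_2=\|(I-Q)Q^*\|_2\le\frac{2\Gamma}\xi. \tag{B.1}$$

This applies to both $\Sigma$ and $\Sigma_{-j}$.

**Proof of Lemma 1.** (i). For any $\alpha$,

$$E(y_{jt}-\alpha'Y_{-jt})^2=\sigma_j^2+\alpha'D_{-j}\alpha+\|a_j-A_{-j}'\alpha\|_2^2. \tag{B.2}$$

By Assumptions 2 and 3,

$$\|\gamma_j\|_2^2\le\gamma_j'D_{-j}\gamma_j\le\|a_j\|_2^2/\bar\xi\le\Gamma K/p\le1/4 .$$

Evaluating (B.2) at $\alpha_j^*$ and at $\gamma_j$ gives $\sigma_j^2+\|\alpha_j^*\|_2^2\le\tau_j^2\le v_j\le\sigma_j^2+1/4$.

(ii). Let $\lambda_{jk}$ be the eigenvalues of $\Sigma_{-j}$ in decreasing order. Let $\beta_{jk}$ be $\sqrt{\lambda_{jk}}$ times the corresponding coordinate of $\alpha_j^*$. Minimizing coordinate by coordinate,

$$\phi_j(\kappa)=\tau_j^2+\sum_k\beta_{jk}^2\frac\kappa{\lambda_{jk}+\kappa},\qquad \psi_j(\kappa)=\tau_j^2+\sum_k\beta_{jk}^2\frac{\kappa^2}{(\lambda_{jk}+\kappa)^2}.$$

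Here $\sum_k\beta_{jk}^2=\Sigma_{jj}-\tau_j^2\le\|a_j\|_2^2\le\Gamma bK$, and $\sum_{k>K}\beta_{jk}^2\le\Gamma/4$. The bound on $\psi_j$ follows.

Replacing $\kappa/(\lambda_{jk}+\kappa)$ by one for $k>K$ changes $\phi_j$ by at most $C/\kappa$. It remains to show that

$$\Big|\tau_j^2+\sum_{k>K}\beta_{jk}^2-v_j\Big|\le C/\xi. \tag{B.3}$$

Take $Q$ and $Q^*$ for $\Omega=\Sigma_{-j}$, and put $\gamma^*:=(I-Q^*)\alpha_j^*$. Then $\tau_j^2+\sum_{k>K}\beta_{jk}^2$ is the value of (B.2) at $\gamma^*$.

The normal equations read $A_{-j}(a_j-A_{-j}'\alpha_j^*)=D_{-j}\alpha_j^*$, so $\|a_j-A_{-j}'\alpha_j^*\|_2\le\Gamma/\sqrt\xi$. By (B.1), also $\|a_j-A_{-j}'\gamma^*\|_2\le C/\sqrt\xi$. Moreover,

$$\gamma_j-\gamma^*=A_{-j}(A_{-j}'A_{-j})^{-1}(a_j-A_{-j}'\gamma^*)-(Q-Q^*)\gamma^*,$$

which has norm at most $C/\xi$. Comparing (B.2) at $\gamma^*$ and at $\gamma_j$ proves (B.3).

(iii). From $AA'\Theta=I-D\Theta$ we get $\|A'\Theta\|_2^2\le C/\xi$. The diagonal of the identity $\Theta=\Theta D\Theta+\Theta AA'\Theta$ then gives

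$$\Big|\sum_i\Theta_{ji}^2\sigma_i^2-\Theta_{jj}\Big|\le C/\xi .$$

Subtract the same relation for $(\tilde\Theta,\tilde D)$. All rows of $\Theta$ and $\tilde\Theta$ have norm at most one, so

$$\Big|\sum_i\Theta_{ji}^2(\sigma_i^2-\tilde\sigma_i^2)\Big|\le(1+2\Gamma)\,\ell(\Theta,\tilde\Theta)+C/\xi .$$

Choose $j$ to maximize $|\sigma_j^2-\tilde\sigma_j^2|$. By (i), the left side is at least

$$\Theta_{jj}^2(1-\|\alpha_j^*\|_2^2)\,\|D-\tilde D\|_2\ge c\|D-\tilde D\|_2 .$$

**Q.E.D.**

## REFERENCES

BING, X., F. BUNEA, S. STRIMAS-MACKEY, AND M. WEGKAMP (2021): "Prediction under latent factor regression: Adaptive PCR, interpolating predictors and beyond," *Journal of Machine Learning Research*, 22, 1–50.

CANER, M., A. CAPPONI, M. DANIELE, AND M. STOJNIC (2026): "A non-asymptotic class of dense precision matrix estimators: Complexity, signal, and double descent," arXiv:2507.04663.

CANER, M., A. CAPPONI, M. STOJNIC, AND H. DINH (n.d.): "General linear class of high dimensional estimators for precision matrix estimation," manuscript.

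CHENG, C. AND A. MONTANARI (2024): "Dimension free ridge regression," *Annals of Statistics*, 52; arXiv:2210.08571.

DICKER, L. H. (2014): "Variance estimation in high-dimensional linear models," *Biometrika*, 101, 269–284.

FAN, J., Y. LIAO, AND M. MINCHEVA (2013): "Large covariance estimation by thresholding principal orthogonal complements," *Journal of the Royal Statistical Society, Series B*, 75, 603–680.

FAN, J., Y. YAN, AND Y. ZHENG (2024): "When can weak latent factors be statistically inferred?" arXiv:2407.03616.

GÖTZE, F., H. SAMBALE, AND A. SINULIS (2021): "Concentration inequalities for polynomials in α-sub-exponential random variables," *Electronic Journal of Probability*, 26.

JACOT, A., B. ŞIMŞEK, F. SPADARO, C. HONGLER, AND F. GABRIEL (2020): "Kernel alignment risk estimator: Risk prediction from training data," *Advances in Neural Information Processing Systems*, 33.

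KONG, W. AND G. VALIANT (2018): "Estimating learnability in the sublinear data regime," *Advances in Neural Information Processing Systems*, 31; arXiv:1805.01626.

LAURENT, B. AND P. MASSART (2000): "Adaptive estimation of a quadratic functional by model selection," *Annals of Statistics*, 28, 1302–1338.

MISIAKIEWICZ, T. AND B. SAEED (2024): "A non-asymptotic theory of kernel ridge regression: Deterministic equivalents, test error, and GCV estimator," arXiv:2403.08938.

PINELIS, I. (1994): "Optimum bounds for the distributions of martingales in Banach spaces," *Annals of Probability*, 22, 1679–1706.

RAO, C. R. (1970): "Estimation of heteroscedastic variances in linear models," *Journal of the American Statistical Association*, 65, 161–172.

RUDELSON, M. AND R. VERSHYNIN (2009): "Smallest singular value of a random rectangular matrix," *Communications on Pure and Applied Mathematics*, 62, 1707–1739.

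SAMBALE, H. (2020): "Some notes on concentration for α-subexponential random variables," arXiv:2002.10761v1.

SHEN, D., D. SONG, P. DING, AND J. S. SEKHON (2023): "Benign overfitting beyond prediction: The ordinary least squares interpolator," arXiv:2309.15769.

VERZELEN, N. AND E. GASSIAT (2018): "Adaptive estimation of high-dimensional signal-to-noise ratios," *Bernoulli*, 24; arXiv:1602.08006.

ZHANG, A. R., T. T. CAI, AND Y. WU (2022): "Heteroskedastic PCA: Algorithm, optimality, and applications," *Annals of Statistics*, 50, 53–80.
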